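# Derivative-Free Stochastic Optimization at Full Speed on Faulty Shared Memory Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free zeroth-order algorithms let many threads minimize a black-box objective through a shared memory. Their analyses usually assume that delays are bounded, function values are correct, and a write conflict only masks a recent update. We determine how much can go wrong before the convergence rate suffers. In our model, an adaptive adversary schedules $p$ threads with unbounded delays. It may also overwrite any memory cell or falsify any function value, at a rate of $\rho$ faults per iteration with bursts of size $B$.

For every $\rho<1/2$, we give an asynchronous coded zeroth-order algorithm (AsyCZO) that uses only plain loads and stores. In dimension $N$, it runs any first-order method with $O(N)$ words of state at a cost of $O(n)$ function values per gradient, where $n$ is $N+p+B$ plus a logarithmic term. For a sum of $l$ smooth non-convex functions, it finds an $\epsilon$-stationary point with $O(n(l+\sqrt l\,\epsilon^{-2}))$ values. When $n=O(N)$, this is the cost of sequential zeroth-order SPIDER on a perfect machine. We also prove that no algorithm tolerates $\rho=1/2$, and that the factor $N+p+B$ is necessary for every fixed $\rho\in(0,1/2)$.

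## 1. Introduction

Removing locks is a standard way to scale stochastic optimization on multi-core machines. Hogwild! (Recht et al., 2011) lets all threads update one shared vector, and its analysis treats each coordinate update as atomic. Alistarh et al. (2018) allowed an adaptive scheduler, with atomic additions and bounded delays. Zhao et al. (2017) allowed updates to be overwritten, provided that the overwriting is independent of the sampled data.

Parallelism is especially attractive when only function values are available, since a single gradient then takes many evaluations. Table 1 lists representative results. Lian et al. (2016) introduced the asynchronous zeroth-order method AsySZO. Gu et al. (2018) added variance reduction, obtained the rate $O(1/T)$ for their algorithm AsySZO+, and included write conflicts in their description of inconsistent reading. On a sequential machine, zeroth-order SPIDER (Fang et al., 2018; Ji et al., 2019) needs $O(N(l+\sqrt l\,\epsilon^{-2}))$ function values.

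*Table 1. Zeroth-order algorithms and the failures covered by their analyses. The first two costs show only the dependence on $\epsilon$.*

| Algorithm | Reference | Delays | Overwrites | False values | Cost |
|---|---|---|---|---|---|
| AsySZO | Lian et al. (2016) | Bounded | No | No | $O(\epsilon^{-4})$ |
| AsySZO+ | Gu et al. (2018) | Bounded | Masked updates | No | $O(\epsilon^{-2})$ |
| Zeroth-order SPIDER | Fang et al. (2018); Ji et al. (2019) | Sequential | No | No | $O(N(l+\sqrt l\,\epsilon^{-2}))$ |
| RBO | Choromanski et al. (2019) | Synchronous | No | Up to 23% | – |
| AsyCZO | This paper | Unbounded | Arbitrary contents | Any rate below 50%, shared with overwrites | $O(n(l+\sqrt l\,\epsilon^{-2}))$ |

A second line of work protects the function evaluations. Choromanski et al. (2019) recover a gradient by linear programming when up to 23% of the values are corrupted. Bartan & Pilanci (2019) use coded search directions against stragglers. Egger et al. (2025) and Paul et al. (2026) handle adversarial workers, the latter asynchronously. These are the closest results to ours, and each relies on a trusted coordinator that holds the iterate. A lock-free algorithm has no coordinator, so its iterate is exposed to the same conflicts as its updates.

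This raises a basic question: how much overwriting can derivative-free optimization survive without slowing down? We answer it for overwrites of arbitrary location and content, combined with false function values and unbounded delays.

- Below one fault per two iterations, every first-order method can be run from function values with constant-factor overhead (Theorem 1).
- At one fault per two iterations, optimization is impossible. For every fixed positive rate below this threshold, our cost per gradient is optimal up to a constant factor and an additive logarithm (Theorem 2).

We know of no earlier result that preserves the sequential evaluation complexity when all writable shared memory suffers adversarial faults at a constant rate.

Keeping the state of a computation in coded form is an old idea. Aumann et al. (1993) used it for asynchronous execution and Spielman (1996) for faulty processors, with overheads that grow with the size of the machine. For general tasks some growth is unavoidable: $p$ asynchronous threads need $\Omega(p\log p)$ work to complete $p$ tasks (Buss et al., 1996). We avoid this loss because one function value can serve as a parity check on the whole gradient, so no particular evaluation is indispensable.

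**Notations.**

- $N$, $l$ and $p$ are the numbers of variables, component functions and threads.
- $\rho$ and $B$ are the fault rate and the burst size, and $\eta=\frac12-\rho$.
- $Q$ and $W$ are the number of gradient calls and the state size of a first-order method.
- $\mu$ is the finite-difference radius, and $\alpha$ is the spacing to which gradients are rounded.
- $Z_k$ is the content of the shared memory at the $k$-th iteration, and $Z_0$ is its initial content.

**Organization.** Section 2 describes the machine and AsyCZO. Section 3 gives the convergence analysis, Section 4 the lower bounds, and Section 5 the conclusion. The Appendix contains all proofs.

## 2. Asynchronous Coded Zeroth-Order Algorithm

We begin with the problem and the machine. We then recall AsySZO+, explain why it cannot withstand faults, and present the new algorithm.

### 2.1. Problem Statement

We consider

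$$\min_{x\in\mathbb R^N} f(x)=\frac1l\sum_{i=1}^l f_i(x),\tag{1}$$

where each $f_i$ is smooth, possibly non-convex, and accessible only through its values. The goal is an *$\epsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

The machine has $p$ threads and an array of shared *cells*. A cell has at most three words, and a word holds a real number. The only operations on shared memory are the load and the store of one word.

Each thread repeats *iterations*. In an iteration it loads any words it wishes, makes a private random *draw*, evaluates at most one $f_i$ at one point, and stores into at most one cell. The loaded words form its *view*. Iterations are numbered in the order of their draws, and $Z_k$ is the memory at draw $k$. For $k\le0$, "draw $k$" means the start of the run.

An adversary, who knows everything except the future draws, interleaves the steps of the threads. It may suspend a thread at any point and for any time, provided that some thread keeps running. It may also commit two kinds of *faults*:

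1. replacing the contents of one cell by anything;
2. replacing one returned function value by anything.

The program, including a random string sampled before the run, is read-only and known to the adversary. The functions $f_i$ are fixed before this string is sampled.

### 2.2. Brief Review of AsySZO+

AsySZO+ keeps $x$ itself in shared memory. A thread reads a possibly inconsistent copy $\widehat x_t$ and takes central differences along a few coordinate axes. It corrects them with a full finite-difference gradient computed at the start of the outer loop, and updates those coordinates with the resulting estimate $\widehat v_t$. Gu et al. (2018) describe conflicts by

$$x_t=\widehat x_t-\gamma\sum_{t'\in K(t)}S_{t'}\widehat v_{t'},\tag{2}$$

where the $S_{t'}$ are diagonal 0–1 matrices and $K(t)$ lies within the last $\tau$ iterations. Their theorem requires the delay $\tau$ to be small enough for the steplength $\gamma$.

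### 2.3. Fragility of AsySZO+

The representation (2) is useful because it makes every error small. An arbitrarily late store or a faulty write can be large, and three obstacles then appear.

First, the memory has no redundancy. Every vector is a legal iterate, so a damaged coordinate cannot be recognized.

Second, an axis-aligned difference concerns only one coordinate. Outvoting a burst of $B$ false values takes more than $B$ evaluations on each axis, hence more than $NB$ per gradient.

Third, the threads must agree on which step they are performing. A barrier is blocked by one suspended thread, and a shared counter is destroyed by one fault.

We therefore give up on making errors small in norm. We instead keep them few in number and remove them by decoding.

### 2.4. New AsyCZO Algorithm

AsyCZO takes a first-order method as input.

**Definition 1 (First-order method).** *A first-order method with $Q$ calls has states $s_0,\dots,s_Q$ of at most $W$ words. The state $s_t$ determines a query $(i_t,y_t)$, and the answer $v_t$ determines $s_{t+1}=\Phi_t(s_t,v_t)$. These rules may depend on $t$ and on the random string. The* $\alpha$-run *of the method is the run with*

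$$v_t=[\nabla f_{i_t}(y_t)]_t .\tag{3}$$

*Here $[\cdot]_t$ rounds to the nearest point of the grid $\xi_t+\alpha\mathbb Z^N$. The offsets $\xi_t$ are independent and uniform in $[0,\alpha)^N$, and they form a separate part of the random string. For $t\ge Q$, we put $s_{t+1}=s_t$ and use any fixed query.*

The spacing $\alpha$ can be arbitrarily small. It does not affect the number of evaluations.

**Parameters.** Let $\kappa$ be a sufficiently large integer depending only on $\rho$, and let $\delta\in(0,1)$ be the allowed failure probability. Set

$$n=N+W+p+B+\lceil\kappa\log(2Q/\delta)\rceil,\qquad (w,h,g,m,H)=(\kappa,\kappa^2,\kappa^3,\kappa^4,\kappa^5)\,n.\tag{4}$$

**Codes.** Regard the words of a pair $(t,s)$ as the coefficients of a polynomial of degree less than $n$, and let $c_j(t,s)$ be its value at $j$. This is a Reed–Solomon code. Two different codewords agree in fewer than $n$ positions, and a codeword of length $M$ can be recovered in polynomial time from at most $(M-n)/2$ errors (Welch & Berlekamp, 1986). We also use fixed directions $u_1,\dots,u_H\in\mathbb R^N$, which are given together with their decoder in Lemma 1.

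**Memory.** There are two banks.

- The *state bank* $X$ has $m$ cells. At step $t$, its cell $j$ should hold $c_j(t,s_t)$.
- The *value bank* $V$ has $H$ cells. At step $t$, its cell $j$ should hold the *tag* $t$, the symbol $c_j(t,s_t)$ and the value $f_{i_t}(y_t+\mu u_j)$.

The threads use each bank in turn to rebuild the other. An iteration has three parts.

1. **Read:** Load both banks. The bank $X$ *reports level $2t$* if it differs from the codeword of some $(t,s)$ in at most $g$ cells. The bank $V$ *reports level $2t+1$* if all but at most $g$ of its tags equal $t$.
2. **Compute:** Decode the bank with the higher level. List the cells that need repair in that bank, followed by the cells still to be written in the other bank.
3. **Update:** Draw one of the first $h$ cells of the list and store its proper content.

---

**Algorithm 1** Asynchronous Coded Zeroth-Order Algorithm (AsyCZO)

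**Input:** a first-order method, $\alpha$, $\mu$ and the parameters (4).
**Output:** the state $s$ decoded by lines 4–10 from the memory at iteration $T=4HQ$.

```
 1: Set X to the codeword of (0, s_0) and all tags of V to -1.
 2: Each thread repeats:
 3:    Load X and V.
 4:    Let φ be the highest reported level.
 5:    if φ = 2t then
 6:       Decode (t, s) from X.
 7:       List the cells X_j ≠ c_j(t, s), then the cells of V with tag ≠ t.
 8:    if φ = 2t+1 then
 9:       Decode (t, s) from the symbols in V, and a gradient v from the
          values in V. Set s' = Φ_t(s, [v]_t).
10:       List the cells of V with tag ≠ t, then the cells X_j ≠ c_j(t+1, s').
11:    Draw one of the first h listed cells uniformly.
12:    If it is X_j, store the symbol with which it was compared.
13:    If it is V_j, evaluate f_i(y + μ u_j) for the query (i, y) of s.
       Store the tag t first, then c_j(t, s) and the value.
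```

---

If no level is reported, a decoder fails, or the list has fewer than $h$ cells, the iteration makes a dummy draw and stores nothing. Threads never wait, need no identities, and keep nothing between iterations.

## 3. Convergence Rate under Faults

We state the assumptions, address the two main difficulties, and then give the main result (Theorem 1 and Corollary 1).

### 3.1. Smoothness and Fault Assumptions

**Assumption 1 (Lipschitz gradients).** *For all $i$, $x$ and $y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.*

**Assumption 2 (Bound of faults).** *For every $k\ge0$, each time interval containing $k$ draws contains at most $\rho k+B$ faults.*

The total number of faults may grow linearly with the running time, and every cell may be hit many times. Nothing is assumed about delays. Throughout this section, both assumptions hold with $0\le\rho<1/2$.

### 3.2. Difficulties for the Analysis

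The first difficulty is that threads must obtain exactly the same gradient from different sets of values, almost half of which may be false. The second is that threads act on outdated views while the adversary undoes their work.

#### 3.2.1. False and Inexact Zeroth-Order Information

Even a true function value is only approximately linear in the gradient, so we need a code that is stable under small errors. Decoding real vectors by convex programming goes back to Candès & Tao (2005). To approach the error fraction $1/2$, we combine a block version of that idea (compare Stojnic et al., 2009) with the confidence weights of Forney (1966).

**Lemma 1.** *There are vectors $u_1,\dots,u_H$ of norm at most one, a constant $C_1=C_1(\rho)$ and a decoder with the following property. Given $\nu>0$ and $z\in\mathbb R^H$, the decoder returns $\widehat v$ such that*

$$\|\widehat v-v\|\le C_1\sqrt n\,\nu$$

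*whenever, for some $c\in\mathbb R$, we have $|z_j-c-\langle u_j,v\rangle|\le\nu$ for at least $(1+\eta)H/2$ indices $j$. The decoder solves $O(n)$ linear programs of constant size and one second-order cone program.*

Line 9 applies this decoder to the stored values divided by $\mu$, with $\nu=L\mu/2$. Different views give slightly different estimates. Rounding to a randomly shifted grid, as in reproducible learning (Impagliazzo et al., 2022), makes them identical.

**Lemma 2.** *Suppose that*

$$0<\mu\le\frac{\delta\alpha}{2C_1LQN\sqrt n}.\tag{5}$$

*There is an event $\mathcal E_1$ of probability at least $1-\delta/2$ on which the following holds for every $t\ge0$. If at most $(\rho+\eta/2)H$ cells in a view of $V$ differ from their proper contents at step $t$ of the $\alpha$-run, then line 9 returns exactly $s_t$ and $s_{t+1}$.*

#### 3.2.2. Inconsistent Reading and Late Writing

Call iteration $k$ *fast* if it starts after draw $k-w$ and ends before draw $k+w$. Otherwise call it *slow*. A slow iteration may store anything, but it occupies its thread for a long time, so slow iterations are rare.

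An iteration *collides* if its cell was also drawn by one of the preceding $2w$ iterations. Let $\mathcal E_2$ be the event that every $w$ consecutive iterations starting at an index at most $T$ include at most $4n$ that collide.

From now on, $s_t$ refers to the $\alpha$-run. We use the following terms.

- A *$2t$-hole* is a cell $X_j$ that does not hold $c_j(t,s_t)$.
- A *$(2t+1)$-hole* is a cell of $V$ whose tag is not $t$.
- $D_\phi(Z)$ is the number of $\phi$-holes in a configuration $Z$.
- A configuration is *close to* $Z_k$ if it differs from $Z_k$ in at most $h/4$ cells.

**Lemma 3.** *We have $\Pr(\mathcal E_2)\ge1-\delta/2$. On $\mathcal E_2$, the following hold for $0\le a\le k\le T$.*

*(a) At most $2(k-a)+h/8$ cells are written between draws $a$ and $k$. If iteration $k$ is fast, its view is close to $Z_k$.*

*(b) Let $\Pi$ be $D_\phi$ or $D_\phi+D_{\phi+1}$. Suppose that every fast iteration with index in $[a,k)$ draws a cell counted by $\Pi$ in its view, and stores the symbol or tag that removes this hole. Then*

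$$\Pi(Z_k)\le\Pi(Z_a)-\frac{k-a}{2}+\frac h4.\tag{6}$$

### 3.3. Convergence Rate Analysis

A cell of $V$ is *forged* at step $t$ if it has tag $t$ but a wrong symbol or value. Threads do not repair forged cells, so their number has to be bounded separately. We say that level $\phi\ge0$ is *established at $a$* if

$$D_\phi(Z_a)\le g/2,\qquad D_{\phi-1}(Z_a)\le2g,\tag{7}$$

and, when $\phi=2t+1$, at most $(\rho+\eta/4)H$ cells of $Z_a$ are forged at step $t$.

**Lemma 4.** *Assume $\mathcal E_1\cap\mathcal E_2$, and let level $\phi$ be established at $a$. Let $M\in\{m,H\}$ be the size of the bank of level $\phi+1$. Let $a'$ be the first index after $a$ with $D_{\phi+1}(Z_{a'})\le g/2$, or $\infty$ if there is none. For $a\le k\le\min\{a',T\}$:*

*(a) $k-a\le3M$.*

*(b) If $k<a'$, every configuration close to $Z_k$ has highest reported level $\phi$ or $\phi+1$, and the states decoded from it are those of the $\alpha$-run.*

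*(c) If $k=a'$, level $\phi+1$ is established at $a'$.*

**Remark 1.** Part (b) allows threads to disagree about the current level. This is harmless, because threads at the higher level first finish the bank on which the others are still working. The second inequality in (7) prevents the adversary from planting many forged cells in advance.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho<1/2$. Take any first-order method with $Q$ calls and $W$ words of state, any $\alpha>0$, and any $\mu$ satisfying (5). Against every adversary, with probability at least $1-\delta$, AsyCZO outputs exactly the final state of the $\alpha$-run. It uses $O(n)$ shared words and at most*

$$T=4HQ=O\Big(\big(N+W+p+B+\log(2Q/\delta)\big)\,Q\Big)\tag{8}$$

*iterations and function evaluations. The hidden constants depend only on $\rho$.*

**Remark 2.** No delay parameter appears in (8). If $W$, $B$ and $\log(2Q/\delta)$ are $O(N)$, a gradient costs $O(N)$ values for every $p\le N$, as it does for ordinary finite differences on one reliable thread. The speedup in evaluations is therefore linear up to $N$ threads.

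**Remark 3.** Malicious threads are covered by counting their stores as faults and leaving their iterations uncounted. In the sense of Assumption 2, they may perform any fixed fraction below $1/3$ of all cell stores.

Applying Theorem 1 to SpiderBoost (Wang et al., 2019) gives our result for problem (1).

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\rho<1/2$, and let $f(x_0)-\inf f\le\Delta$. With probability at least $4/5$, AsyCZO finds an $\epsilon$-stationary point using $O(n)$ shared words and*

$$O\!\left(n\Big(l+\frac{\sqrt l\,L\Delta}{\epsilon^2}\Big)\right)\tag{9}$$

*function evaluations, where $n=O\big(N+p+B+\log(2l+L\Delta/\epsilon^2)\big)$.*

## 4. Lower Bounds

Both the fault threshold and the cost per gradient are already forced by the quadratic problems

$$f_i(x)=\frac L2\|x\|^2-\langle c_i,x\rangle,\qquad x_0=0.\tag{10}$$

A first-order method solves (10) with $Q=l$ calls and $W=O(N)$ words, by averaging the gradients at the origin.

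**Theorem 2.** *Let $B\ge2$ and $L\Delta\ge100\epsilon^2$. Consider any algorithm for $p$ threads in which a thread running alone eventually requests an evaluation or returns the answer. The algorithm may use unlimited reliable memory and atomic operations.*

*Suppose that, for every problem (10) with $f(0)-\inf f\le\Delta$ and every adversary obeying Assumption 2, it requests at most $T$ evaluations and returns an $\epsilon$-stationary point with probability at least $2/3$. Then*

$$\rho<\frac12\qquad\text{and}\qquad T\ge\frac{(N+\rho p+B)\,l}{11}.\tag{11}$$

**Remark 4.** For fixed $\rho\in(0,1/2)$ and $W=O(N)$, this matches (8) and the first term of (9), apart from the additive logarithm in $n$. For $l=1$ and $n=O(N)$, the second term of (9) matches the fault-free lower bound $\Omega(NL\Delta/\epsilon^2)$ that Xia & Yuan (2026) prove for small $\epsilon$ in sufficiently high dimension. We do not prove that the second term is tight for $l>1$.

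## 5. Conclusion

Derivative-free optimization in shared memory has a sharp fault threshold of one fault per two iterations. Below it, AsyCZO runs any first-order method from function values, without locks, atomic updates, a delay bound or a trusted copy of the iterate. With up to $N$ threads and bursts of up to $N$ faults, its cost matches that of sequential finite differences up to a constant factor and an additive logarithm per gradient.

These results concern the number of evaluations and the amount of writable shared memory. Our constants are large, every iteration reads and decodes the memory, and (5) requires a radius smaller by a polynomial factor than the usual one. We have not run experiments. Finding a version with cheap local decoding is the main step toward practical use.

## Appendix

### A. Proof of Lemma 1

**Matrices.** Put $\epsilon_0=\eta/16$ and $d=\lceil9/\epsilon_0^2\rceil$, and take $\kappa\ge4d/\eta$. We first show that there are $A_1,\dots,A_m\in\mathbb R^{d\times N}$ with

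$$\|A_r\|\le3\sqrt{m/d}\quad\text{for all }r,\qquad\sum_{r=1}^m\big|\|A_rx\|-\|x\|\big|\le\frac\eta4\,m\|x\|\quad\text{for all }x.\tag{12}$$

Choose all entries independently from $\mathcal N(0,1/d)$. The Gaussian norm bound gives $\sqrt d\,\|A_r\|\le\sqrt d+\sqrt N+\sqrt m\le 3\sqrt m$, except with probability $e^{-m/2}$ for each $r$.

For a unit vector $x$, let $\Psi(x)=\sum_r|\|A_rx\|-1|$. Each term has mean at most $\mathbb E|\|A_rx\|^2-1|\le\sqrt{2/d}$. Moreover, $\Psi(x)$ is a $\sqrt{m/d}$-Lipschitz function of a standard Gaussian vector. Hence $\Psi(x)\le3m/\sqrt d\le\epsilon_0m$, except with probability $e^{-m/2}$.

Take an $\epsilon_0$-net of the unit sphere with at most $(3/\epsilon_0)^N$ points. Since $m\ge\kappa^4N$, with positive probability the norm bounds hold and $\Psi\le\epsilon_0m$ on the whole net. The seminorm $\sum_r\|A_rx\|$ is then at most $(1+\epsilon_0)m/(1-\epsilon_0)\le2m$ on the sphere. So $\Psi\le3\epsilon_0m$ on the sphere, which proves (12).

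**Directions.** Split the $H=\kappa m$ indices into $m$ groups of size $\kappa$. For $\theta\in\{1/\kappa,2/\kappa,\dots,1\}$, set

$$u_{r,\theta}=\frac{1}{3\sqrt m}A_r^\top(\theta,\theta^2,\dots,\theta^d)^\top.$$

By (12), $\|u_{r,\theta}\|\le1$. Put $\bar v=v/(3\sqrt m)$. Then $c+\langle u_{r,\theta},v\rangle$ is a polynomial in $\theta$ of degree at most $d$, whose non-constant coefficients form the vector $A_r\bar v$.

**Decoder.** In each group, find a largest subset $I_r$ on which some polynomial of degree at most $d$ fits the data within $\nu$. Let $q_r\in\mathbb R^d$ be the non-constant coefficients of such a polynomial, and set $\omega_r=\max\{2|I_r|/\kappa-1,0\}$. Find $\widehat x$ that minimizes

$$J(x)=\sum_r\omega_r\|q_r-A_rx\|$$

to within $m\nu$. Return $\widehat v=3\sqrt m\,\widehat x$.

**Error bound.** Call an index *true* if it satisfies the inequality in the lemma. Let $\pi_r$ be the fraction of true indices in group $r$. Then $|I_r|\ge\pi_r\kappa$ and $\sum_r(2\pi_r-1)\ge\eta m$.

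Call group $r$ *accurate* if $I_r$ contains at least $d+1$ true indices. For such a group, interpolation gives $\|q_r-A_r\bar v\|\le C\nu$, where $C$ depends only on $d$ and $\kappa$. Also $\omega_r\ge2\pi_r-1$.

For any other group, $\pi_r\kappa\le|I_r|\le(1-\pi_r)\kappa+d$. Hence $1-2\pi_r+2d/\kappa$ is nonnegative and at least $\omega_r$. Summing over all groups gives

$$\sum_{\text{accurate}}\omega_r-\sum_{\text{other}}\omega_r\ \ge\ \sum_r\Big(2\pi_r-1-\frac{2d}\kappa\Big)\ \ge\ \frac{\eta m}2 .$$

Let $x=\widehat x-\bar v$. By the triangle inequality, (12) and $0\le\omega_r\le1$,

$$m\nu\ge J(\widehat x)-J(\bar v)\ge\sum_{\text{accurate}}\omega_r\big(\|A_rx\|-2C\nu\big)-\sum_{\text{other}}\omega_r\|A_rx\|\ge\frac{\eta m}{4}\|x\|-2Cm\nu .$$

Thus $\|\widehat v-v\|\le12(2C+1)\sqrt m\,\nu/\eta$. Since $m=\kappa^4n$, the lemma follows. ∎

### B. Proof of Lemma 2

We have $(\rho+\eta/2)H=(1-\eta)H/2\le(H-n)/2$, so Reed–Solomon decoding returns $(t,s_t)$. Assumption 1 gives

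$$\left|\frac{f_{i_t}(y_t+\mu u_j)}{\mu}-\frac{f_{i_t}(y_t)}{\mu}-\langle u_j,\nabla f_{i_t}(y_t)\rangle\right|\le\frac{L\mu}2 .$$

By Lemma 1, the decoded gradient is within $\beta=C_1\sqrt n\,L\mu/2$ of $\nabla f_{i_t}(y_t)$.

Let $\mathcal E_1$ be the event that, for all $t<Q$, every coordinate of $\nabla f_{i_t}(y_t)$ is farther than $\beta$ from the rounding boundaries of $[\cdot]_t$. In the $\alpha$-run, this gradient is independent of $\xi_t$. Hence $\Pr(\mathcal E_1^c)\le2QN\beta/\alpha\le\delta/2$.

On $\mathcal E_1$, the decoded gradient rounds to the vector in (3), so line 9 computes $s_{t+1}$. For $t\ge Q$ the gradient is not used. ∎

### C. Proof of Lemma 3

In Appendices C and D, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\kappa$.

Given the past, an iteration collides with probability at most $2w/h=2/\kappa$. The number of collisions in $w$ consecutive iterations is therefore dominated by a binomial variable of mean $2n$. The Chernoff bound and (4) give $\Pr(\mathcal E_2^c)\le Te^{-2n/3}\le\delta/2$.

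Consider the period between draws $a$ and $k$. The lifetime of a slow iteration contains more than $w$ draws, and the iterations of one thread have disjoint lifetimes. So at most $p((k-a)/w+3)\le(k-a)/\kappa+3n$ slow iterations are alive during the period. At most $w$ fast iterations of index below $a$ are alive during it.

Call a *disturbance* either a fault, or the store of one word by an iteration that is slow or has index below $a$. By Assumption 2, the number $F$ of disturbances in the period satisfies

$$F\le\big(\rho+O(1/\kappa)\big)(k-a)+O(w).\tag{13}$$

**(a)** Every write in the period is a disturbance or belongs to an iteration with index in $[a,k)$. So at most $2(k-a)+O(w)$ cells are written. The view of a fast iteration $k$ can differ from $Z_k$ only in cells written between draws $k-w$ and $k$, and there are $O(w)$ of these. Since $h=\kappa w$, both claims follow.

**(b)** Whether a cell is a hole depends on a single word. Let $U$ be the number of writes in the period that remove a hole counted by $\Pi$. Let $R$ be the number that create one. Then

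$$\Pi(Z_k)=\Pi(Z_a)-U+R.\tag{14}$$

By hypothesis, only disturbances create such holes, so $R\le F$.

Now consider the fast, non-colliding iterations with indices in $[a+w,k-w]$. Each lives inside the period. Each sees its cell as a hole and later stores the correct symbol or tag, so a hole in that cell is removed during its lifetime. If two of them draw the same cell, their indices differ by more than $2w$, and their lifetimes are disjoint. They therefore account for distinct removals. On $\mathcal E_2$, this gives

$$U\ge\big(1-O(1/\kappa)\big)(k-a)-O(w).\tag{15}$$

Since $1-\rho=\frac12+\eta$, the relations (13)–(15) imply (6) for large $\kappa$. ∎

### D. Proof of Lemma 4

Call the bank of level $\phi$ the *source* and the other bank the *target*. The target is the bank of both levels $\phi-1$ and $\phi+1$. Put $\Pi=D_\phi+D_{\phi+1}$.

We use induction on $k$, assuming part (b) for all indices in $[a,k)$.

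**Step 1: Progress.** By Lemma 3(a) and the induction hypothesis, every fast iteration with index in $[a,k)$ works at level $\phi$ or $\phi+1$ with the correct states.

- At level $\phi$, its list consists of the $\phi$-holes and the $(\phi+1)$-holes in its view. There are more than $g$ of the latter, because level $\phi+1$ is not reported.
- At level $\phi+1$, its list begins with the $(\phi+1)$-holes. There are at least $g/2-h/4\ge h$ of them, because its index is below $a'$.

In both cases it draws a hole counted by $\Pi$. It stores the proper content, unless its function value is falsified. Lemma 3(b) therefore gives

$$\Pi(Z_k)\le\Pi(Z_{k'})-\frac{k-k'}2+\frac h4\qquad(a\le k'\le k).\tag{16}$$

Since $\Pi(Z_a)\le M+g/2$ and $\Pi\ge0$, we obtain $k-a\le3M$. This proves part (a).

**Step 2: The source reports level $\phi$.** By (7) and Lemma 3(a),

$$\text{if }a\le k'\le a+6g,\text{ every configuration close to }Z_{k'}\text{ has at most }15g\ (\phi-1)\text{-holes.}\tag{17}$$

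Fewer than $n$ cells can be non-holes for both $\phi-1$ and $\phi+1$, because the two codewords, or the two tags, are different. A configuration in (17) thus has at least $m-16g>2g$ holes of level $\phi+1$.

Let $k_1$ be the first index from $a$ on with $D_{\phi+1}(Z_{k_1})\le g+h$. By the preceding paragraph, $k_1>a+6g$ whenever $k_1\le T$. Also $k_1\le a'$.

Suppose first that $k\le k_1$. All fast iterations with indices in $[a,k)$ then work at level $\phi$. Those that see at least $h$ holes of level $\phi$ draw one of them.

- If all of them see at least $h$ such holes, Lemma 3(b) applied to $D_\phi$ gives $D_\phi(Z_k)\le(g-(k-a))/2+h/4$.
- Otherwise, let $k_0$ be the last one that sees fewer. Lemma 3(a) gives $D_\phi(Z_{k_0+1})\le3h/2$. Lemma 3(b), applied from $k_0+1$, then gives $D_\phi(Z_k)\le2h$.

In either case,

$$D_\phi(Z_k)\le\max\Big\{2h,\ \frac{g-(k-a)}2+h\Big\}.\tag{18}$$

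Suppose next that $k\ge k_1$. The bound (18) at $k_1$ gives $\Pi(Z_{k_1})\le g+3h$. By (16),

$$\Pi(Z_k)\le g+4h.\tag{19}$$

If $k<a'$, then $D_{\phi+1}(Z_k)>g/2$, and so $D_\phi(Z_k)\le g/2+4h$.

Thus, whenever $k<a'$, every configuration close to $Z_k$ has at most $g$ holes of level $\phi$. Since $m>2g+n$, its source reports level $\phi$ with the correct codeword or tag.

**Step 3: The target reports no false level.** Take a configuration close to $Z_k$ whose target is within $g$ cells of some codeword or common tag.

If $k-a\le6g$, then by (17) this codeword or tag agrees with that of level $\phi-1$ in at least $m-16g\ge n$ cells. The two are equal, so the target reports level $\phi-1$, which is below the level of the source.

If $k-a>6g$, then (16) gives $D_{\phi+1}(Z_k)\le M-5g/2+h/4$. The configuration thus has at least $2g$ target cells that are not $(\phi+1)$-holes. At least $g\ge n$ of them also agree with the reported codeword or tag. It must therefore be the correct one of level $\phi+1$.

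**Step 4: Few cells are forged.** Suppose that $\phi=2t$, so that the target is $V$. Let $F$, $U$ and $R$ be as in Appendix C, for the period from $a$ to $k$ and the present $\Pi$. Classify the forged cells of $Z_k$ by the last write to their tag.

1. The tag has not been written since draw $a$. By (7), there are at most $2g$ such cells.
2. It was last written by an unfinished fast iteration of index at least $a$. There are at most $p$ such cells.
3. It was last written by a disturbance. That disturbance created no hole, since the tag is now $t$.
4. It was last written by a finished fast iteration of index at least $a$. Since tags are stored first, both other words were written afterwards. The wrong word therefore comes from a function value falsified during the period, or from a disturbance that left the tag untouched.

In cases 3 and 4, we charge the cell to a disturbance that created no hole. Each disturbance concerns one cell, and $F-R$ disturbances created no hole. So at most $F-R+2g+p$ cells are forged.

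By (13) and (15), we have $F\le\rho_1U+O(w)$ for some $\rho_1=\rho+O(1/\kappa)\le1$. By (14), we have $U\le H+g+R$. Therefore

$$F-R+2g+p\le\rho_1(H+g+R)-R+O(g)\le\rho_1H+O(g)\le(\rho+\eta/4)H.\tag{20}$$

Suppose instead that $\phi=2t+1$. At most $(\rho+\eta/4)H$ cells were forged at $a$. By Step 1, $k-a\le3m$, so at most $7m$ cells have been written since.

**Step 5: Conclusion.** Let $k<a'$, and take a configuration close to $Z_k$. By Steps 2 and 3, its highest reported level is $\phi$ or $\phi+1$. If this level is even, the correct codeword is decoded. If it is odd, Step 4 shows that the number of holes and forged cells in $V$ is at most

$$g+(\rho+\eta/4)H+7m+h/4\le(\rho+\eta/2)H.$$

Lemma 2 then gives the correct states. This proves part (b) and completes the induction.

Finally, let $k=a'$. We have $D_{\phi+1}(Z_k)\le g/2$ by definition, and $D_\phi(Z_k)\le2g$ by (19). If $\phi+1$ is odd, (20) bounds the number of forged cells. This proves part (c). ∎

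### E. Proof of Theorem 1

By Lemmas 2 and 3, the event $\mathcal E_1\cap\mathcal E_2$ has probability at least $1-\delta$. Assume that it holds.

The initialization establishes level $0$ at index $0$. Applying Lemma 4 repeatedly, level $2t+2$ is established at most $3H+3m\le4H$ iterations after level $2t$. Hence level $2Q$ is established by iteration $T=4HQ$.

Apply Lemma 4(b) to the last level established in this sequence by iteration $T$. It shows that $Z_T$ decodes to $s_t$ for some $t\ge Q$, and $s_t=s_Q$.

Each iteration makes at most one evaluation, and the memory has $m+3H=O(n)$ words. ∎

### F. Proof of Corollary 1

We follow the analysis of Wang et al. (2019), with rounding errors added. Set

$$b=\lceil\sqrt l\,\rceil,\qquad\gamma=\frac1{2L},\qquad K=\Big\lceil\frac{80L\Delta}{\epsilon^2}\Big\rceil+1,\qquad\alpha=\frac{\epsilon}{7b\sqrt N}.$$

The method takes steps $x_{k+1}=x_k-\gamma\widehat v_k$. If $b$ divides $k$, then $\widehat v_k$ is the average of the $l$ rounded component gradients at $x_k$. Otherwise, $\widehat v_k$ is $\widehat v_{k-1}$ plus an average over $b$ independent uniform components of the difference between their rounded gradients at $x_k$ and $x_{k-1}$. The output is $x_k$ for a uniform $k\in\{0,\dots,K-1\}$.

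Accumulating the averages one call at a time gives a method with $W=O(N)$ and $Q\le l\lceil K/b\rceil+2bK=O(l+\sqrt l\,K)$.

Let $\bar v_k$ be the same estimator formed from exact gradients along the same trajectory. Each rounding error has norm at most $\alpha\sqrt N/2$, so $\|\widehat v_k-\bar v_k\|\le b\alpha\sqrt N=\epsilon/7$.

Between multiples of $b$, the sequence $\bar v_k-\nabla f(x_k)$ is a martingale starting from zero. Its increment at $k$ has second moment at most $L^2\gamma^2\,\mathbb E\|\widehat v_{k-1}\|^2/b$. Each increment affects fewer than $b$ terms of the sequence, so

$$\sum_{k<K}\mathbb E\|\widehat v_k-\nabla f(x_k)\|^2\le2L^2\gamma^2\sum_{k<K}\mathbb E\|\widehat v_k\|^2+\frac{2K\epsilon^2}{49}.$$

Smoothness gives

$$f(x_{k+1})\le f(x_k)-\frac\gamma2\|\nabla f(x_k)\|^2-\frac\gamma2(1-L\gamma)\|\widehat v_k\|^2+\frac\gamma2\|\widehat v_k-\nabla f(x_k)\|^2 .$$

We sum over $k$ and use $2L^2\gamma^2=1-L\gamma$ to obtain

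$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{4L\Delta}K+\frac{2\epsilon^2}{49}\le\frac{\epsilon^2}{10}.$$

By Markov's inequality, the $\alpha$-run returns an $\epsilon$-stationary point with probability at least $9/10$. Theorem 1 with $\delta=1/10$ completes the proof. ∎

### G. Proof of Theorem 2

Let $\bar c=\frac1l\sum_ic_i$. Then $\nabla f(x)=Lx-\bar c$ and $f(0)-\inf f=\|\bar c\|^2/(2L)$.

Let $\mathcal P_{i,\pm}$ be the problem with $c_i=\pm2l\epsilon e_1$ and all other vectors $c_{i'}$ zero. Its initial gap is at most $\Delta$. No point is $\epsilon$-stationary for both $\mathcal P_{i,+}$ and $\mathcal P_{i,-}$.

**The threshold.** Suppose that $\rho\ge1/2$. Run one thread alone. Answer its odd-numbered requests according to $\mathcal P_{1,+}$ and its even-numbered requests according to $\mathcal P_{1,-}$. This obeys Assumption 2 whichever of the two problems is the true one. The success probability on one of them is therefore at most $1/2$, a contradiction.

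**The term $Nl$.** Suppose that $T\le Nl/2$. Run one thread without faults, and stop it after $T$ evaluations. Draw the $c_i$ independently from $\mathcal N(0,\sigma^2I)$, where $\sigma^2N/l=50\epsilon^2$.

Each value reveals one linear functional of one $c_i$. Given the transcript, the $c_i$ remain independent Gaussians. Their covariances are $\sigma^2$ times orthogonal projections whose ranks sum to at least $Nl/2$. So $\bar c$ has a conditional covariance $\Sigma$ with $\operatorname{tr}\Sigma\ge25\epsilon^2$. For any output $x$,

$$\Pr\big(\|Lx-\bar c\|\le\epsilon\big)\le\sqrt e\;\mathbb E\,e^{-\|Lx-\bar c\|^2/(2\epsilon^2)}\le\sqrt{\frac{e}{\det(I+\Sigma/\epsilon^2)}}\le\sqrt{\frac e{26}}<\frac13 .$$

On the other hand, Markov's inequality shows that the initial gap is at most $\Delta$ with probability at least $3/4$. The assumed guarantee then gives an overall success probability of at least $1/2$. This contradiction proves $T>Nl/2$.

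**Hiding one component.** Fix a scheduling rule, and consider the fault-free run on the problem with all $c_i=0$. Suppose that, under this rule, Assumption 2 allows the adversary to falsify all values of any single component that is requested at most $q$ times.

Choose $i$ and the sign uniformly at random. On $\mathcal P_{i,\pm}$, let the adversary answer as if $c_i=0$ for as long as its budget allows. It reproduces the run above unless component $i$ is requested more than $q$ times in that run, which has probability at most $T/(l(q+1))$. A reproduced run succeeds for at most one sign. Hence

$$\frac23\le\frac12+\frac{T}{2l(q+1)},\qquad\text{that is,}\qquad T\ge\frac{(q+1)\,l}3.\tag{21}$$

**The term $Bl$.** Every schedule permits $q=B$, so $T\ge Bl/3$.

**The term $\rho pl$.** Assume $\rho>0$, and put $r=\lceil1/\rho\rceil$ and $q=\lfloor p/r\rfloor$. If $q=0$, then (21) holds for any schedule. Otherwise use $qr$ threads, and run each until it requests an evaluation.

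The schedule proceeds in rounds. Sort the $qr$ pending requests by component, and enter them column by column into a table with $q$ rows and $r$ columns. Serve them row by row. After serving a request, run its thread up to its next request.

A component with at most $q$ requests appears at most once in each row. There is a draw between any two consecutive evaluations, so an interval with $k$ draws contains evaluations from at most $k/r+2\le\rho k+B$ rows. All values of such a component can therefore be falsified. By (21), $T\ge pl/(3r)\ge\rho pl/6$.

Adding the three bounds gives $(N+B+\rho p)\,l\le(2+3+6)\,T$, which is (11). ∎
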